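\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[inline]{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\chop}{\mathbin{\ast\ast}}
\newcommand{\gap}{\mathord{\cdot\cdot}}
\newcommand{\stateFml}[1]{\lceil#1\rceil}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\ids}{\mathrm{ids}}
\newcommand{\sm}{\mathrm{sum}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\fm}[1]{\mathsf{#1}}

\title{The Expressive Power of Trace Contracts\\ with Call Identifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Expressive Power of Trace Contracts}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Trace contracts specify recursive procedures in a fixed-point logic over
events. We determine which events make this logic expressively complete, for
finite traces whose only data are identifiers compared for equality. On a
recursively enumerable set of traces, the logic defines all polynomial-time
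properties if and only if the length of the traces is polynomially bounded in
their number of distinct identifiers. We also characterize modular contracts,
whose recursion variables denote complete calls with boundedly many direct
sub-calls. They define exactly the properties that can be computed bottom-up,
spending on each call a time polynomial in the number of its identifiers.
Consequently, if the polynomial bound holds for every call, then every formula
is equivalent to a modular contract. For programs with nondeterministic
control, a cycle test decides whether a given placement of identifiers achieves
this.
\end{abstract}

\section{Introduction}

A contract language for modular verification has to meet two demands. It should
express the properties of interest, and its contracts should decompose along
procedure calls, so that a caller can be treated without opening its callees.
The trace contracts of Bubel, Gurov, H\"ahnle and Scaletta~\cite{BGHS22}
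address both. They are written in a logic with chop, conjunction and
parameterized least fixed points, and they refer to a program only through
\emph{events}. The events that start and finish a call carry a \emph{call
identifier}.

That paper ends by asking what exactly the logic can express, and which events
it needs in order to be complete. We study this question for \emph{expressive}
completeness, where it has two parts:
\begin{enumerate*}[label=(\roman*)]
\item which properties can be defined at all, and
\item which of them can be defined by a \emph{modular} contract, whose
  recursion variables stand for complete calls.
\end{enumerate*}
The second part matters because the trace abstraction rule of~\cite{BGHS22}
matches each call with a subformula. A general formula may cut a trace in the
middle of a call, and then there is nothing to match.

With unrestricted integer arithmetic, events play no role in the answer: the
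parameters of a fixed point can hold the configuration of a Turing machine
(Sect.~\ref{sec:int}). To isolate the contribution of events, we let variables
range over identifiers and compare them only for equality. Every definable
property is then decidable in polynomial time, so the most one can hope for is
to define all polynomial-time properties.

Identifiers were introduced to pair a start event with its finish event. It
turns out that their effect on expressive power has another source, namely
their \emph{number}. Polynomial time is reached precisely when traces of length
$n$ contain $n^{\Omega(1)}$ distinct identifiers. For the full logic it is
irrelevant which events carry them, where they occur, and whether they are
reused. For modular contracts, the number of identifiers in a call determines,
up to a polynomial, how much a contract can learn about that call and how long
it can compute there.

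Our main contributions, all for finite traces and equality-only identifiers,
are:
\begin{enumerate*}[label=(\arabic*)]
\item an exact characterization of modular contracts, for any number of
  identifiers and boundedly many direct sub-calls (Theorem~\ref{thm:modular});
\item a necessary and sufficient condition for expressive completeness on a
  recursively enumerable set of traces (Theorem~\ref{thm:threshold}), which
  gives a modular normal form for the whole logic when it holds for all calls;
\item a fixed formula showing that this normal form needs polynomially many
  identifiers (Theorem~\ref{thm:budget});
\item a decidable criterion for the placement of identifiers in programs with
  nondeterministic control (Theorem~\ref{thm:placement}).
\end{enumerate*}
Modular contracts may unfold a fixed point several times on the same call, and
our constructions use this. We make no claim about completeness of a calculus.

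Sect.~\ref{sec:traces} defines traces and Sect.~\ref{sec:logic} the logic.
Modular contracts are characterized in Sect.~\ref{sec:modular}, and the
required events in Sect.~\ref{sec:events}. Sect.~\ref{sec:int} treats integer
parameters. We discuss related work in Sect.~\ref{sec:related} and conclude in
Sect.~\ref{sec:concl}. The longer proofs are in the appendix.

\section{Traces with Call Identifiers}
\label{sec:traces}

We keep the events of a trace and drop the states between them, so that chop
becomes concatenation. Fix a countably infinite set $\Id$ of identifiers and a
finite set of labels. Each label is either \emph{anonymous} or
\emph{identified}.

\begin{definition}[Event, Trace]
An \emph{event} is an anonymous label $a$, or has the form $a(i)$ with $a$ an
identified label and $i\in\Id$. A \emph{trace} $\tau$ is a finite sequence of
events. We write $|\tau|$ for its length, $\ids(\tau)$ for the set of
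identifiers in it, and $d(\tau)$ for the size of this set.
\end{definition}

To speak about calls, we designate disjoint sets of \emph{start} and
\emph{finish} labels and fix a bound $b\geq 2$.

\begin{definition}[Call Trace]
A \emph{call trace} has the form $\tau=s\,\tau_1\cdots\tau_r\,f$, where $s$ is
a start event, $f$ a finish event, $0\le r\le b$, and the \emph{children}
$\tau_1,\dots,\tau_r$ are call traces. The \emph{sub-calls} of $\tau$ are
$\tau$ and the sub-calls of its children.
\end{definition}

No call trace is a proper prefix of another, so this decomposition is unique.
A program has such a bound $b$ once its loops are written as tail-recursive
procedures. An atomic action can be modeled as a call without children. We do
not assume that identifiers are fresh.

\begin{example}\label{ex:twin}
Our running example has two procedures $p$ and $q$. Each has an anonymous and
an identified version of its start and finish label. A \emph{chain} is a call
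trace in which every call has at most one child, and starts and finishes with
labels of the same procedure. A \emph{twin} is a call trace with exactly two
children, which are chains with the same sequence of procedure names. Thus the
second child replays the recursion of the first.
\end{example}

The \emph{canonical form} of a trace is obtained by numbering its identifiers
$1,\dots,d(\tau)$ in the order of their first occurrence.

\begin{definition}[Property]
A \emph{property} is a set of traces that is closed under permutations of
$\Id$. It is a \emph{polynomial-time property} if membership can be decided in
polynomial time from the canonical form.
\end{definition}

\section{A Logic for Trace Contracts}
\label{sec:logic}

\subsection{Syntax and Semantics}

We use the logic of~\cite{BGHS22}, including its closure under first-order
quantifiers, with variables that range over $\Id$:
\begin{align*}
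\Phi ::={}& \stateFml{P}\mid a\mid a(x)\mid X(\bar x)\mid \Phi\wedge\Phi\mid
  \Phi\vee\Phi\mid \Phi\chop\Phi\\
  &\mid \exists x.\Phi\mid\forall x.\Phi\mid(\mu X(\bar y).\Phi)(\bar x)
\end{align*}
Here $P$ is a Boolean combination of equalities between variables. Under an
assignment to its free variables, a formula denotes a set of traces. The
formula $\stateFml{P}$ holds of the empty trace if $P$ is true, and of no other
trace. An event atom holds of the trace consisting of that event. Chop is
concatenation, and the connectives and quantifiers are intersections and
unions. Finally, $\mu$ is the least fixed point among the functions from tuples
of identifiers to sets of traces. Every closed formula defines a property.

We abbreviate $\mu X.(\stateFml{\mathit{true}}\vee\Phi\chop X)$ by $\Phi^*$.
The formula $\fm{Ev}$ holds of any single event, $\fm{Ev}(x)$ of any event that
carries $x$, and $\fm{NEv}(x)$ of any event that does not. All three are finite
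disjunctions over the labels. The gap $\gap=\fm{Ev}^*$ holds of every trace,
and we write $P$ for $\stateFml{P}\chop\gap$. By Beki\'c's
lemma~\cite{Bekic84}, formulas and least solutions of finite systems of
equations $X(\bar y)=\Phi$ define the same properties. We use both forms.

\begin{example}\label{ex:twinformula}
Let $S_m$ and $F_m$ hold of the start and finish events of procedure $m$, and
let $S=S_p\vee S_q$ and $F=F_p\vee F_q$. Twins are defined by
\begin{align*}
\fm{Chain}&=\textstyle\mu X.\bigvee_m (S_m\chop F_m\vee S_m\chop X\chop F_m)\\
\fm{Mid}&=\textstyle\mu Y.\bigvee_m (F_m\chop S_m\vee F_m\chop Y\chop S_m)\\
\fm{Twin}&=S\chop\bigl((\fm{Chain}\chop\fm{Chain})\wedge
  (S^*\chop\fm{Mid}\chop F^*)\bigr)\chop F
\end{align*}
The variable $Y$ matches the returns of the first child with the calls of the
second. It never denotes a complete call.
\end{example}

\begin{lemma}\label{lem:eval}
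There is a Turing machine that decides whether a trace $\tau$, given in
canonical form, satisfies a closed formula $\Phi$. It takes at most
$(|\tau|+2)^6\,(d(\tau)+2)^{K}$ steps, where $K$ depends only on $\Phi$. In
particular, every closed formula defines a polynomial-time property.
\end{lemma}

The proof is in Appendix~\ref{app:eval}. What matters is that the exponent of
$|\tau|$ does not depend on the formula.

\subsection{Modular Contracts}

\begin{definition}[Modular Contract]
A \emph{modular contract} is a finite system of equations $X(\bar y)=B$ with a
distinguished variable without parameters. The free variables of $B$ are among
$\bar y$, and
\[
B::=P\mid X(\bar x)\mid B\wedge B\mid B\vee B\mid\exists x.B\mid\forall x.B
 \mid s\chop B_1\chop\cdots\chop B_r\chop f .
\]
In a \emph{call pattern} $s\chop B_1\chop\cdots\chop B_r\chop f$, the atoms $s$
and $f$ have a start and a finish label, respectively, and $r\le b$. An atom
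$P$ denotes the set of all call traces if $P$ is true, and the empty set
otherwise.
\end{definition}

The set of call traces is definable, so modular contracts are a fragment of the
logic. Every $B$ denotes a set of call traces. Hence the chops in a call
pattern can only cut at the boundaries of the children.

\begin{example}
Without its arithmetic, the contract pattern of~\cite{BGHS22} becomes
\[
X(i)=\fm{start}_m(i)\chop\fm{finish}_m(i)\ \vee\
 \exists j.\bigl(j\ne i\wedge
 \fm{start}_m(i)\chop X(j)\chop\fm{finish}_m(i)\bigr),
\]
which is modular. The formula $\fm{Twin}$ is not modular.
\end{example}

\section{The Expressive Power of Modular Contracts}
\label{sec:modular}

We compare modular contracts with algorithms that process a call after its
children, and see each child only through a summary.

\begin{definition}[Interface]
Let $\tau=s\,\tau_1\cdots\tau_r\,f$ be a call trace, with its identifiers
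numbered as in its canonical form. The \emph{interface} $\iota(\tau)$ consists
of $s$, $f$ and, for each child, the list of its distinct identifiers in the
order in which they first occur in that child.
\end{definition}

\begin{definition}[Summary Algorithm]
A \emph{summary algorithm} consists of a constant $c\ge1$ and a
polynomial-time function $G$. It assigns to each call trace the bit string
\[
\sm(\tau)=G\bigl(\iota(\tau),\sm(\tau_1),\dots,\sm(\tau_r)\bigr),
\]
padded or truncated to length $(d(\tau)+2)^c$. It \emph{accepts} $\tau$ if the
first bit of $\sm(\tau)$ is~$1$.
\end{definition}

The time spent on a call is thus polynomial in the number of its identifiers,
however long the call is.

\begin{theorem}[Characterization of Modular Contracts]\label{thm:modular}
A set of call traces is defined by a modular contract if and only if it is
accepted by a summary algorithm.
\end{theorem}

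The proof is in Appendix~\ref{app:modular}. A contract stores the summary as a
relation on the identifiers of the call. The caller recovers the order on the
identifiers of each child, reads the summaries in that order, and computes its
own.

Summary algorithms are deterministic, and on traces without identifiers they
are finite bottom-up tree automata. This gives:

\begin{corollary}
Modular contracts are closed under complement relative to the call traces. If
all labels are anonymous, they define exactly the regular sets of call trees.
\end{corollary}

\begin{example}
Consider call traces in which every sub-call of length $n$ contains at least
$\log_2 n$ identifiers. The length of a call then fits into its summary. On
these traces, a modular contract can state that two children have the same
length, although the logic has no arithmetic.
\end{example}

\section{The Events Required for Completeness}
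\label{sec:events}

\subsection{The Density Threshold}

A formula defines a property $L$ \emph{on} a set $\T$ of traces if it agrees
with $L$ on all members of $\T$. Typically, $\T$ is the set of traces of a
program.

\begin{definition}[Completeness, Density]
A class of formulas is \emph{complete on} $\T$ if every polynomial-time
property is defined on $\T$ by one of its members. The set $\T$ is
\emph{dense} if there is a $c\ge 1$ such that $|\tau|\le(d(\tau)+2)^c$ for all
$\tau\in\T$.
\end{definition}

\begin{theorem}[Expressive Completeness]\label{thm:threshold}
Let $\T$ be a recursively enumerable set of traces.
\begin{enumerate}
\item The logic is complete on $\T$ if and only if $\T$ is dense.
\item If $\T$ consists of call traces and is closed under sub-calls, then
  modular contracts are complete on $\T$ if and only if $\T$ is dense.
\end{enumerate}
The ``if'' directions hold without the assumption of enumerability.
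\end{theorem}

\begin{proof}
The two directions of the first claim are proved in
Appendices~\ref{app:dense} and~\ref{app:sparse}. The ``only if'' direction of
the second claim follows from the first claim.

Let $\T$ be dense and closed under sub-calls, and let $L$ be a polynomial-time
property. The canonical form of a call can be computed in polynomial time from
its interface and the canonical forms of its children. Let $\sm(\tau)$ be the
bit ``$\tau\in L$'', followed by a self-delimiting code of the canonical form
of $\tau$. This string has length $O(|\tau|\log(d(\tau)+2))$. By density, a
sufficiently large constant $c$ avoids truncation on $\T$, and therefore on all
sub-calls of its members. Now apply Theorem~\ref{thm:modular}. \qed
\end{proof}

The obstacle in the first claim is that a subformula sees only a factor of the
trace. A formula can count through a long anonymous stretch, using identifiers
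as digits, only while these digits are still in view. We therefore cut the
trace where half of the identifiers have appeared, and read each side with
digits from the other side.

Together with Lemma~\ref{lem:eval}, the second claim gives a normal form.

\begin{corollary}[Modular Normal Form]\label{cor:normal}
Let $\T$ be a dense set of call traces that is closed under sub-calls. Then
every closed formula, and also its complement, is equivalent on $\T$ to a
modular contract.
\end{corollary}

The same holds for any other specification of a polynomial-time property, such
as a CaRet formula~\cite{AEM04} or a context-free grammar over the labels.

\subsection{An Explicit Lower Bound}

The lower bound in Theorem~\ref{thm:threshold} is obtained by diagonalization.
For the normal form, the running example already forces the threshold. We use
the labels of Example~\ref{ex:twin}. Let $g\colon\mathbb N\to\mathbb N$ be
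nondecreasing with $g(n)\le n/2$. Let $\T_g$ be the set of call traces in which
every sub-call $\tau$ satisfies $d(\tau)\ge g(|\tau|)$.

\begin{theorem}\label{thm:budget}
The following are equivalent:
\begin{enumerate}
\item there is a $c$ such that $n\le(g(n)+2)^c$ for all $n$;
\item every closed formula is equivalent on $\T_g$ to a modular contract;
\item $\fm{Twin}$ is equivalent on $\T_g$ to a modular contract.
\end{enumerate}
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:normal}, (1) implies (2), and (2) clearly implies (3).
Assume (3), and take a summary algorithm for the contract, with constant $c$.
For $N\ge1$ let $k=\min(N,g(4N+2))$. For $w\in\{p,q\}^N$, let $\chi_w$ be the
chain with procedure names $w$ whose innermost $k$ calls carry distinct
identifiers and whose other calls are anonymous. Let $\tau_{w,w'}$ be an
identified call of $p$ with children $\chi_w$ and $\chi_{w'}$, renamed so that
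all $2k+1$ identifiers are distinct.

A sub-chain with $t$ calls has $\min(t,k)\ge g(2t)$ identifiers, and
$2k+1\ge g(4N+2)$. So $\tau_{w,w'}\in\T_g$. All these traces have the same
interface, and $\tau_{w,w'}$ is a twin exactly when $w=w'$. Hence the $2^N$
summaries $\sm(\chi_w)$ are distinct, which gives $N\le(g(4N+2)+2)^c$. For
$n\ge6$ take $N=\lfloor(n-2)/4\rfloor$. Then $n\le9N\le(g(n)+2)^{c+4}$. The
last bound also holds for $n<6$. \qed
\end{proof}

\subsection{Placing Identifiers in a Program}

When guards are abstracted to nondeterministic choice, density can be read off
the program. A \emph{skeleton} is a finite set of procedures, each with a
finite set of \emph{bodies}. A body is a sequence of at most $b$ procedure
names. A call of $m$ emits a start event of $m$, executes the calls of one of
its bodies, and emits a finish event of $m$. We assume that every procedure has
a finite execution.

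A \emph{placement} is a set $I$ of procedures. Each call of a procedure in $I$
receives a fresh identifier, which appears on its start event, its finish
event, or both. All other events are anonymous. Let $\T_I$ be the set of traces
of finite executions of all procedures.

A procedure is \emph{quiet} if it has a finite execution without identifiers.
The \emph{anonymous call graph} has an edge from $m$ to $m'$ if $m\notin I$ and
some body of $m$ has an entry $m'$ such that all its other entries are quiet.
The graph can be computed in polynomial time.

\begin{theorem}[Placement]\label{thm:placement}
For a skeleton and a placement $I$, the following are equivalent:
\begin{enumerate}
\item the anonymous call graph is acyclic;
\item the logic is complete on $\T_I$;
\item modular contracts are complete on $\T_I$;
\item every closed formula is equivalent on $\T_I$ to a modular contract.
\end{enumerate}
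\end{theorem}

The proof is in Appendix~\ref{app:placement}.

\begin{example}
The running example of~\cite{BGHS22} is a procedure $m$ whose bodies are the
empty sequence and $m$. Its calls must be identified. In contrast, consider a
traversal $t$ with bodies $t\,t$ and $\mathit{leaf}$, where $\mathit{leaf}$
makes no calls. For $I=\{\mathit{leaf}\}$, the procedure $t$ is not quiet, and
the only edge leads from $t$ to $\mathit{leaf}$. So the recursive procedure
itself needs no identifiers.
\end{example}

\section{Integer Parameters}
\label{sec:int}

For comparison, we replace identifiers by arithmetic. In this section all
labels are anonymous. An \emph{integer contract} is a modular contract without
$\forall$ whose variables range over $\mathbb Z$, and whose atoms $P$ are
Boolean combinations of linear inequalities. It is \emph{guarded} if, in all
right-hand sides, recursion variables occur only inside call patterns. The
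\emph{depth} $h$ of a call trace is its nesting depth, so that a call without
children has depth~$1$.

\begin{proposition}\label{prop:int}
Integer contracts define exactly the recursively enumerable sets of call
traces. Guarded integer contracts define exactly the sets of call traces that
are accepted in nondeterministic time $2^{O(h)}$.
\end{proposition}

The proof is in Appendix~\ref{app:int}. Since $|\tau|\le2^{O(h)}$, guarded
integer contracts define every set of call traces in NP.

\section{Related Work}
\label{sec:related}

Gurov \& H\"ahnle~\cite{GH24} study a trace logic without parameters or
identifiers. They measure its expressiveness against programs, by translations
between programs and formulas. Heidler \& H\"ahnle~\cite{HH25} give a calculus
for implication in that logic, and identify fixed points that cannot be
synchronized as a source of incompleteness. Corollary~\ref{cor:normal} concerns
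the semantic side of this difficulty. Contracts that constrain the context of a
call are introduced in~\cite{HKS23}.

The idea of using distinct data values as pointers into the input is known from
register automata on words (Neven, Schwentick \& Vianu~\cite{NSV04}) and on
trees (Neven~\cite{Neven02}). This is the closest earlier work, together with
the theorem of Immerman and Vardi~\cite{Imm86,Vardi82}, which we use in its
Datalog form~\cite{Pap85,Gra92}. Rounds~\cite{Rounds88} captures polynomial
time by a fixed-point logic with variables for string positions. If every event
has its own identifier, then completeness of the full logic is a routine
consequence of these ideas. New here are the treatment of few and arbitrarily
placed identifiers when only factors of the trace can be inspected, the
matching converse, and the characterization of modular contracts. The converse
uses Ladner's delayed diagonalization~\cite{Ladner75}.

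Without identifiers, the logic is a notation for Okhotin's conjunctive
grammars~\cite{Okh01}, and we use Je\.z's non-regular unary conjunctive
language~\cite{Jez08}. A $\mu$-calculus on data words with modalities in place
of chop and parameters is studied in~\cite{CM14}. Maintaining auxiliary
relations by logical updates, as our contracts do from call to call, is the
theme of dynamic complexity~\cite{PI97}. Proposition~\ref{prop:int} uses the
doubling trick of Savitch~\cite{Sav70}. It is a uniform counterpart of the
complexity of recursion-free Horn clauses over linear
arithmetic~\cite{RHK13}.

\section{Conclusion and Future Work}
\label{sec:concl}

For finite traces with equality-only identifiers, we determined
\begin{enumerate*}[label=(\roman*)]
\item what modular contracts can express,
\item on which recursively enumerable sets of traces the logic defines all
  polynomial-time properties, and
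\item where a program skeleton needs identifiers.
\end{enumerate*}
If all calls satisfy the density bound, the restriction to modular contracts
costs no expressive power.

We did not characterize the full logic on sets that are not dense. This problem
includes the expressive power of conjunctive grammars. It is also open what
guarded contracts can express with identifiers alone. Finally, our translations
simulate machines and yield contracts that nobody would write by hand. Direct
translations for common specification patterns would be needed to use the
normal form in deductive verification.

\appendix

\section{Proofs}

\subsection{Evaluation of Formulas}
\label{app:eval}

Consider a system of equations with $k\ge1$ first-order variables in total. The
\emph{value} of a subformula at $\tau$ is the set of assignments under which
$\tau$ satisfies it. We make two observations.

\paragraph{Locality.}
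Values at $\tau$ depend only on values at factors of $\tau$. So the least
solution can be built by induction on length: at $\tau$, fix the values at all
proper factors, and take the least solution of the remaining monotone
equations. The result is a solution, and by induction it lies below every other
solution.

\paragraph{Finiteness.}
Every stage of the fixed-point iteration at $\tau$ is invariant under the
permutations of $\Id$ that fix $\ids(\tau)$ pointwise. Let $D$ be a finite set
containing $\ids(\tau)$ and at least $k$ \emph{spare} identifiers. Every
assignment can be permuted into $D$, so values are determined by their
restriction to $D^k$. Quantifiers may be restricted to $D$ as well, because the
other $k-1$ variables always leave a spare identifier unused.

\paragraph{Proof of Lemma~\ref{lem:eval}.}
Turn $\Phi$ into a system. Let $n=|\tau|$ and $d=d(\tau)$, and take $D$ of size
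$d+k$. Tabulate the values of all subformulas over $D^k$ at the $O((n+1)^2)$
factors of $\tau$, by increasing length. The number of entries for one factor
is polynomial in $d$, and so is the number of rounds of the iteration there.
Updating an entry takes $O(n+d+k+1)$ look-ups. In total there are
$(n+2)^3\mathrm{poly}(d)$ look-ups, and on a Turing machine each costs at most
$(n+2)^3\mathrm{poly}(d)$ steps. The polynomials depend only on $\Phi$, and
their product is at most $(d+2)^K$ for some $K$. \qed

\subsection{Polynomial-Time Queries}
\label{app:queries}

It is convenient to have two constants $0,1\notin\Id$, and to let variables
range over $\Id\cup\{0,1\}$. The constants can be eliminated as follows. Make a
copy of each recursion variable for every way of fixing some of its parameters
to constants. Replace $\exists x.B$ by $(\exists x.B)\vee B[0/x]\vee B[1/x]$,
and dually for $\forall$. Evaluate the equalities that involve constants. An
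event atom with a constant is false, and so is a call pattern that starts or
finishes with such an atom. This translation preserves modularity.

Let $U(\tau)=\{0,1\}\cup\ids(\tau)$, a set of size $d(\tau)+2$. The \emph{left
order} on $U(\tau)$ starts with $0,1$ and continues with the identifiers in the
order of their first occurrence.

We use the following theorem~\cite{Pap85,Gra92}. \emph{On finite relational
structures with at least two elements that include a successor relation and its
two endpoints, every polynomial-time query is defined by a Datalog program
whose rules may contain negated input atoms.}

A relation on $U(\tau)$ is \emph{available} at $\tau$ if we have formulas whose
values at $\tau$, on tuples from $U(\tau)$, are the relation and its
complement.

\begin{lemma}\label{lem:query}
Suppose that at $\tau$ the formulas $\fm{In}(x)$, $\fm{Out}(x)$ and
$\fm{Less}(x,y)$ define $U(\tau)$, its complement and the left order. Let $Q$
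be a polynomial-time query on this order and finitely many available relations.
Then one can add equations for new recursion variables that make the answer of
$Q$ available at $\tau$, provided that the given formulas do not depend on the
values of the new variables at $\tau$. The equations do not depend on $\tau$.
Apart from the given formulas, they use only atoms $P$, recursion variables,
$\wedge$, $\vee$, $\exists$ and $\forall$.
\end{lemma}

\begin{proof}
The complement of $\fm{Less}(x,y)$ is $x=y\vee\fm{Less}(y,x)$. Every relation
that is first-order definable over $U(\tau)$ from available relations is
available: push negations to the atoms, and relativize quantifiers as
$\exists x.(\fm{In}(x)\wedge\cdots)$ and $\forall x.(\fm{Out}(x)\vee\cdots)$.
This applies to the successor relation and its endpoints.

Take Datalog programs for $Q$ and for its complement. For each derived
predicate, write an equation whose right-hand side is the disjunction of the
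bodies of its rules. Quantify the local variables existentially, restrict all
variables by $\fm{In}$, and replace input atoms and their negations by the
formulas for them. By locality, the values of the new variables at $\tau$ are
the least models of the two programs. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:modular}}
\label{app:modular}

\paragraph{From contracts to summaries.}
Let the contract have $k$ first-order variables. For a call trace $\tau$ with
$d$ identifiers, let $D=\{1,\dots,d+k\}$, where $1,\dots,d$ are the identifiers
of its canonical form. The summary consists of the acceptance bit and the
values at $\tau$ of all subformulas, restricted to $D^k$. Its length is at most
$(d+2)^c$ for a suitable $c$.

We compute these values from the interface and the summaries of the children.
To evaluate a call pattern under an assignment $\beta\in D^k$, check its event
atoms and its number of children against the interface. For the $t$-th child,
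use the $t$-th list to translate those values of $\beta$ that occur in the
child. Map the other values injectively to the spare identifiers of the child.
Then look up $B_t$ in its summary. Once all call patterns are evaluated, the
other values are obtained by a fixed-point iteration over $D^k$. This takes
polynomial time, and it is correct by locality and finiteness.

\paragraph{From summaries to contracts.}
Let $(G,c)$ be a summary algorithm. For $t\le b$, let $@_tB$ state that there
is a $t$-th child and that it satisfies $B$. This is a finite disjunction of
call patterns, with $\mathit{true}$ for the other children and existentially
quantified identifiers. In the same way we express the following \emph{local
tests} and their negations: the start or finish event has a given label; the
start event carries $x$, written $\fm{St}(x)$; the finish event carries $x$,
written $\fm{Fi}(x)$; there is a $t$-th child, written $\fm{Has}_t$. Put
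\begin{align*}
\fm{In}(x)&=\textstyle x{=}0\vee x{=}1\vee\fm{St}(x)\vee\fm{Fi}(x)\vee
  \bigvee_t@_t\fm{In}(x)\\
\fm{Out}(x)&=\textstyle x{\ne}0\wedge x{\ne}1\wedge\neg\fm{St}(x)\wedge
  \neg\fm{Fi}(x)\wedge\bigwedge_t(\neg\fm{Has}_t\vee@_t\fm{Out}(x)).
\end{align*}
Call $s,\tau_1,\dots,\tau_r,f$ the \emph{parts} of $\tau$. For
$x,y\in\ids(\tau)$, the identifier $x$ precedes $y$ exactly when some part has
the following three properties: no earlier part contains $x$ or $y$; the part
contains $x$; and either it does not contain $y$, or it is a child in which $x$
precedes $y$. This is a positive combination of local tests, their negations,
and the formulas $@_t\fm{In}$, $@_t\fm{Out}$ and $@_t\fm{Less}$. Adding the
cases for $0$ and $1$, and restricting both arguments by $\fm{In}$, gives an
equation for $\fm{Less}$. By induction on $\tau$, these three variables define
$U(\tau)$, its complement and the left order.

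We index the $(d(\tau)+2)^c$ bits of $\sm(\tau)$ by $U(\tau)^c$ in
lexicographic order. We want variables $\fm{One}(\bar x)$ and
$\fm{Zero}(\bar x)$ that hold of the indices of the bits $1$ and $0$. Consider
the ordered structure on $U(\tau)$ whose relations are the local tests and all
$@_t\fm{Less}$ and $@_t\fm{One}$. If $\fm{One}$ and $\fm{Zero}$ are correct at
the children, these relations are available. Indeed, the complements of the
last two are
\begin{gather*}
\neg\fm{Has}_t\vee@_t\bigl(\fm{Out}(x)\vee\fm{Out}(y)\vee x{=}y\vee
  \fm{Less}(y,x)\bigr),\\
\textstyle\neg\fm{Has}_t\vee@_t\bigl(\fm{Zero}(\bar x)\vee
  \bigvee_l\fm{Out}(x_l)\bigr).
\end{gather*}
From this structure one computes, in polynomial time, the interface, the
summaries of the children, and hence $\sm(\tau)$. So the set of indices of its
bits $1$ is the answer to a fixed polynomial-time query.
Lemma~\ref{lem:query} gives equations for this query and its complement, and we
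use them to define $\fm{One}$ and $\fm{Zero}$.

The given formulas refer to $\fm{One}$ and $\fm{Zero}$ only at the children, so
the proviso of the lemma holds. By induction on $\tau$, both variables are
correct at every call trace. All equations are modular, and the distinguished
variable is defined as $\fm{One}(0,\dots,0)$. \qed

\subsection{Density Implies Completeness}
\label{app:dense}

Let $|\tau|\le(d(\tau)+2)^c$ for all $\tau\in\T$, and let $L$ be a
polynomial-time property. There are finitely many traces in $\T$ without
identifiers, and we list those that belong to $L$ in a separate disjunct. The
other disjunct includes the conjunct $\exists x.\,\gap\chop\fm{Ev}(x)\chop\gap$,
so we may assume $d=d(\tau)\ge1$.

\paragraph{Orders.}
On every trace, the following formulas have the meaning required by
Lemma~\ref{lem:query}:
\begin{align*}
\fm{In}(x)&=x{=}0\vee x{=}1\vee(\gap\chop\fm{Ev}(x)\chop\gap)\\
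\fm{Out}(x)&=x{\ne}0\wedge x{\ne}1\wedge\fm{NEv}(x)^*\\
\fm{Less}(x,y)&=(x{=}0\wedge y{=}1)\vee
 \bigl(\fm{In}(y)\wedge((\fm{In}(x)\wedge\fm{Out}(y))\chop\gap)\bigr).
\end{align*}
The mirror image of $\fm{Less}$ defines the \emph{right order}. It starts with
$0,1$ and lists the identifiers as they first appear when the trace is read
backwards. Let $\fm{Succ}$ and $\fm{Succ}'$ define the successor relations of
the two orders. The left order of a prefix of $\tau$ is an initial segment of
the left order of $\tau$. The same holds for suffixes and the right order.

\paragraph{The pivot.}
Let $h=\lceil d/2\rceil$. Let $z$ be the $h$-th identifier of $\tau$ in the
left order, and $z'$ the $h$-th identifier in the right order. By
Lemma~\ref{lem:query}, the sets $\{z\}$ and $\{z'\}$ are available at $\tau$.
Write
\[
\tau=\sigma\,e\,\rho ,
\]
where $e$ is the first event that carries $z$. The prefix $\sigma e$ contains
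the first $h$ identifiers of the left order. Since $\sigma$ contains $h-1$
identifiers, the suffix $e\rho$ contains at least $d-h+1\ge h$. So it contains
the first $h$ identifiers of the right order.

\paragraph{Counters.}
A \emph{left counter} is a tuple $\bar x$ of $2c$ digits, each at most $z$ in
the left order. It represents a number in base $h+2$. There are
$(h+2)^{2c}\ge(d+2)^c\ge|\tau|$ such counters. The formula
\[
\fm{Dec}(z,\bar x,\bar x')=\bigvee_l\Bigl(\bigwedge_{j<l}x'_j{=}x_j\ \wedge\
 \fm{Succ}(x'_l,x_l)\ \wedge\ \bigwedge_{j>l}(x_j{=}0\wedge x'_j{=}z)\Bigr)
\]
says that $\bar x$ is positive and that $\bar x'$ is its predecessor. It has
this meaning on every prefix of $\tau$ that extends $\sigma e$, because all
digits occur there in the same order. \emph{Right counters} and $\fm{Dec}'$ are
defined in the same way from $z'$ and $\fm{Succ}'$. They work on every suffix
of $\tau$ that extends $e\rho$.

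\paragraph{Reading $\rho$.}
An \emph{outcome} $o$ is the symbol $\mathit{end}$, an anonymous label $a$, or
an atom $a(y)$. In the last case, $y$ is an additional parameter below. Define
\[
R_o(z,\bar x)=A_o\ \vee\ \Bigl((\fm{In}(z)\chop\fm{Ev})\wedge
 \exists\bar x'.\bigl(\fm{Dec}(z,\bar x,\bar x')\wedge
 (R_o(z,\bar x')\chop\fm{Ev})\bigr)\Bigr),
\]
where $A_{\mathit{end}}=\fm{Out}(z)\chop\fm{Ev}(z)$, and
$A_o=(\bar x{=}\bar0)\wedge(\fm{In}(z)\chop o)$ for the other outcomes.

Let $\rho'$ be a prefix of $\rho$, and let $\bar x$ be a left counter with
value $v$. We claim that $\sigma e\rho'$ satisfies $R_o(z,\bar x)$ for exactly
one outcome. This outcome is the $(v+1)$-th event of $\rho'$ from the right if
$v<|\rho'|$, and it is $\mathit{end}$ otherwise. The proof is by induction on
$|\rho'|$. If $\rho'$ is empty, then $z$ does not occur before the last event,
and only $A_{\mathit{end}}$ holds. Otherwise $A_{\mathit{end}}$ fails. If
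$v=0$, then $\fm{Dec}$ has no solution, and $A_o$ holds exactly for the last
event. If $v>0$, only the recursive case applies. It removes the last event and
decrements the counter.

\paragraph{Reading $\sigma$.}
We use right counters, but stop at the same pivot:
\[
R'_o(z,z',\bar x)=A'_o\ \vee\ \exists\bar x'.\bigl(\fm{Dec}'(z',\bar x,\bar x')
 \wedge(\fm{NEv}(z)\chop R'_o(z,z',\bar x'))\bigr),
\]
where $A'_{\mathit{end}}=\fm{Ev}(z)\chop\gap$, and
$A'_o=(\bar x{=}\bar0)\wedge((o\wedge\fm{NEv}(z))\chop\gap)$ otherwise. The
same induction, over the suffixes of $\sigma$, shows that $\tau$ satisfies
$R'_o(z,z',\bar x)$ for exactly one outcome. For a right counter with value
$v$, this is the $(v+1)$-th event of $\sigma$ if $v<|\sigma|$, and
$\mathit{end}$ otherwise.

\paragraph{Deciding $L$.}
For each outcome $o$, consider the relation ``$\bar x$ is a left counter and
$R_o(z,\bar x)$ holds'' at $\tau$, where $z$ is bound by the formula for
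$\{z\}$. This relation is available: its complement says that $\bar x$ is not a
left counter, or that a different outcome holds. The same applies to $R'_o$. It
also applies to the label of $e$, which is tested by
$\fm{Out}(z)\chop a(z)\chop\gap$.

Together with the two orders, these relations determine $\sigma$, $e$ and
$\rho$. So the canonical form of $\tau$ can be computed from them, and tested
for membership in $L$, in time polynomial in $d$. A last application of
Lemma~\ref{lem:query}, to a query without arguments, gives the required
formula. \qed

\subsection{Completeness Implies Density}
\label{app:sparse}

Let $\T$ be recursively enumerable and not dense. Let $\Phi_0,\Phi_1,\dots$ be
an effective list of the closed formulas. Say that $\tau$ is \emph{easy} for
$j$ if computing $\Phi_j$ and evaluating it on the canonical form of $\tau$, by
Lemma~\ref{lem:eval}, takes at most $(|\tau|+2)^7$ steps. For every $c$ there
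is a $\tau\in\T$ with $|\tau|>(d(\tau)+2)^c\ge2^c$. Hence, for every $j$, the
set $\T$ contains arbitrarily long traces that are easy for $j$.

Consider a computation in stages. Stage $j$ receives the total number $t_j$ of
steps taken by the earlier stages. It enumerates $\T$ until it finds a trace
$\tau_j$ that is easy for $j$ and has length at least $t_j$. Then it idles for
$|\tau_j|+1$ steps. Every stage terminates, and $t_j\le|\tau_j|<t_{j+1}$.

Let $j(n)$ be the index with $t_{j(n)}\le n<t_{j(n)+1}$. It is computable in
time polynomial in $n$, by simulating the first $n+1$ steps of the stages.
Define
\[
L=\{\tau\mid\tau\text{ is easy for }j(|\tau|)\text{ and does not satisfy }
 \Phi_{j(|\tau|)}\}.
\]
Membership depends only on the canonical form and is decidable in polynomial
time. Since $j(|\tau_j|)=j$, the property $L$ and the formula $\Phi_j$ disagree
on $\tau_j\in\T$. So no formula defines $L$ on $\T$. \qed

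\subsection{Proof of Theorem~\ref{thm:placement}}
\label{app:placement}

The set $\T_I$ is recursively enumerable and closed under sub-calls. Let $N$ be
the number of procedures.

\paragraph{The graph is acyclic.}
In a call without identifiers, every step from a call to a child follows an
edge of the graph. Such a call therefore has depth at most $N$, and bounded
length. Now let $\tau$ have $d\ge1$ identifiers. Mark the sub-calls that are
identified, and those with at least two children that contain identifiers. At
most $2d$ calls are marked.

An unmarked call that contains an identifier has exactly one child that
contains an identifier, and the step to this child follows an edge. So it
reaches a marked call in fewer than $N$ such steps. Hence at most $2dN$ calls
contain identifiers. Each has at most $b$ children without identifiers, which
gives $|\tau|=O(d)$. Thus $\T_I$ is dense, and (2)--(4) follow from
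Theorem~\ref{thm:threshold} and Corollary~\ref{cor:normal}.

\paragraph{The graph has a cycle.}
Follow the cycle once, and complete all other calls without identifiers. This
gives traces $u,w$ without identifiers and a call trace $v$ such that
$\tau_n=u^nvw^n\in\T_I$ for all $n$. Moreover, $u$ has more start events than
finish events. The length of $\tau_n$ is unbounded while $d(\tau_n)$ is
constant. So $\T_I$ is not dense, and (2) and (3) fail by
Theorem~\ref{thm:threshold}.

It remains to refute (4). For any summary algorithm, $\sm(\tau_{n+1})$ is a
fixed function of $\sm(\tau_n)$, and all these summaries have the same length.
By Theorem~\ref{thm:modular}, the set of $n$ for which $\tau_n$ satisfies a
given modular contract is therefore ultimately periodic.

By~\cite{Jez08}, the language $\{a^{4^j}\mid j\ge0\}$ is a component of the
least solution of a system of equations with union, intersection and
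concatenation. Replacing $a$ by $u$ gives a formula $J$ that defines
$\{u^{4^j}\mid j\ge0\}$. Let $V$ hold of the traces with the same label
sequence as $v$. Suppose that $\tau_n=u^iv'w^l$, where $v'$ satisfies $V$.
Counting start and finish events gives $i=l$, and comparing lengths gives
$i=n$. So $\tau_n$ satisfies $J\chop V\chop w^*$ exactly when $n$ is a power of
$4$. This set is not ultimately periodic. \qed

\subsection{Proof of Proposition~\ref{prop:int}}
\label{app:int}

\paragraph{Upper bounds.}
Without $\forall$, the equations are continuous. A call trace thus satisfies an
integer contract exactly when it satisfies some finite unfolding. On a given
trace, a finite unfolding is an existential sentence of linear integer
arithmetic. So the defined set is recursively enumerable.

For a guarded contract, each unfolding step descends to a child and multiplies
the size by at most a constant. The full unfolding therefore has size
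$2^{O(h)}$. Truth of existential sentences of linear integer arithmetic is in
NP~\cite{BT76}, which gives nondeterministic time $2^{O(h)}$.

\paragraph{Lower bounds.}
Simulate the given machine, with polynomial overhead, by a machine with two
stacks whose input has been pushed on the first stack. Encode stacks as natural
numbers in a base $C$, with nonzero digits. A configuration is then a triple
$\kappa$ of integers, and ``at most one step'' is an existential linear formula
$\fm{Step}(\kappa,\kappa')$. Identify labels with digits. The equation
\begin{align*}
\fm{Load}(x,x')=\bigvee_{s,f,r}\exists x_0\dots x_r.\bigl(&x_0=Cx+s\ \wedge\
 x'=Cx_r+f\ \wedge{}\\
 &s\chop\fm{Load}(x_0,x_1)\chop\cdots\chop\fm{Load}(x_{r-1},x_r)\chop f\bigr)
\end{align*}
says that pushing the trace on stack $x$ gives $x'$. The contract states that
there are $x$ and an accepting configuration $\kappa'$ with $\fm{Load}(0,x)$
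and $\fm{Run}(\kappa,\kappa')$, where $\kappa$ is the initial configuration for
$x$.

For the first claim, define $\fm{Run}$ as the transitive closure of
$\fm{Step}$, by unguarded recursion. For the second, choose a constant $K$ such
that $K^h$ steps suffice, and put
\begin{align*}
\fm{Run}(\kappa_0,\kappa_K)=\exists\kappa_1\dots\kappa_{K-1}.\Bigl(
 &\bigwedge_{l=1}^K\fm{Step}(\kappa_{l-1},\kappa_l)\ \vee{}\\
 &\bigvee_{t\le b}@_t\bigwedge_{l=1}^K\fm{Run}(\kappa_{l-1},\kappa_l)\Bigr).
\end{align*}
By induction on $h$, using a deepest child, $\fm{Run}$ defines reachability in
at most $K^h$ steps. The equations for $\fm{Load}$ and $\fm{Run}$ are guarded.
Substituting their right-hand sides once into the equation of the distinguished
variable makes the whole contract guarded. \qed

\end{document}
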